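# Predetermined Coordinate Orders Can Fail in a Probability Maximization Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract** Csizmás, Drenyovszki, Szántai and Fábián generate the test points of an inner approximation scheme by single coordinate steps, and prove almost sure convergence when the axes are drawn independently. We show that no order fixed in advance can replace these draws. In every dimension $n\ge6$, the cyclic order converges to a non-optimal point on an open set of regularized normal probability maximization problems and initial test points. The probability lost can be arbitrarily close to 1. In every dimension $n\ge4$, there is a single smooth, strongly convex problem on which every infinite sequence of axes fails, for a choice of one initial test point that depends on the sequence. None of the examples involves tie-breaking. Under the assumptions that make the random scheme converge, we also give a convergent deterministic rule, which inspects the iterates.

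**Keywords** Stochastic programming, probability maximization, column generation, cyclic coordinate descent, counterexamples

## 1 Introduction

Our subject is the problem

$$\max\ \mathrm P(Tx\ge\zeta)\quad\text{subject to}\quad Ax\le b,\tag{1}$$

where $\zeta$ is a nondegenerate normal vector with distribution function $F$. It amounts to minimizing the convex function $-\log F$ over a polyhedron.

Inner approximation in probabilistic programming goes back to Prékopa [14]. Fábián et al. [6] applied it to the epigraph of $-\log F$, and Fábián [5] proved convergence when new test points come from gradient steps. Csizmás et al. [4] reduced the work to one partial derivative per test point, using random coordinate steps in the manner of Nesterov [11]. They proved almost sure convergence for independent, uniformly drawn axes. Their implementation runs through a fresh random permutation of the axes in each epoch.

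It is natural to ask whether randomness is needed. For ordinary coordinate descent on smooth convex functions it is not: the cyclic order converges (Beck and Tetruashvili [2]), although it can be slower (Sun and Ye [15], Lee and Wright [7]). Powell's examples of failure [13] are nonconvex.

We show that the scheme of [4] behaves differently. Its subproblem depends on a dual vector, and a tiny step can make that vector jump. The jumps can become synchronized with the order of the axes, so that each partial derivative is inspected only when it is nearly zero. We construct two such traps.

- The first, for $n\ge6$, catches the cyclic order. It occurs for independent normal components. In the regularized problem it survives all small changes of the mean, the covariance, the matrix $T$, the step lengths and the initial test points. It even allows the permutation to change in every epoch, within a class containing $1/60$ of all permutations.
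- The second, for $n\ge4$, catches any sequence of axes given in advance. Only one initial test point depends on the sequence. It occurs under the assumptions of [4], and also for a normal distribution with step lengths valid on a level set.

The closest phenomenon we know of is the divergence of the cyclic three-block ADMM, found by Chen et al. [3]. Independence assumptions also enter the convergence theory of sampled cutting-plane methods [8, 12], where Baucke et al. [1] replace sampling by an adaptive deterministic choice. Those results concern other algorithms. Self-similar convergence to a non-optimal point is the idea of McKinnon's Nelder–Mead example [9]. Realizing a prescribed itinerary through invariant cones is a standard device in dynamical systems [10].

Section 2 presents the traps for general convex objectives, and section 3 realizes them in probability maximization. Section 4 treats two rules that converge. The constructions are verified in the appendices.

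## 2 Solution Scheme and Two Traps in an Idealized Setting

Let $\phi:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $\mathcal F$ be a nonempty polytope. The problem is

$$\min\ \phi(z)\quad\text{subject to}\quad z\in\mathcal F.\tag{2}$$

### 2.1 Models and Coordinate Steps

Given test points $z^j$, the model problem is the linear program

$$\min\ \sum_j\lambda_j\phi(z^j)\quad\text{subject to}\quad\lambda\ge0,\quad\sum_j\lambda_j=1,\quad\bar z:=\sum_j\lambda_jz^j\in\mathcal F.\tag{3}$$

Write $R_u(z)=\phi(z)-u^Tz$. A feasible $\lambda$ and a vector $\bar u$ are primal and dual optimal exactly when

$$\bar u^T(z-\bar z)\ge0\qquad(z\in\mathcal F)\tag{4}$$

and every test point of positive weight minimizes $R_{\bar u}$ among the test points. Convexity then gives

$$R_{\bar u}(z^j)\ge R_{\bar u}(\bar z)\qquad\text{for all } j.\tag{5}$$

An iteration of the scheme solves (3), selects an axis $i$, and adds the test point

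$$z'=\bar z-\gamma_iG_ie_i,\qquad G=\nabla\phi(\bar z)-\bar u.\tag{6}$$

Here $\gamma_i>0$ is a fixed step length. The solutions in iteration $k$ are denoted by $\bar z^k,\bar u^k$.

We call a run *regular* if $\bar z^k$ and $\bar u^k$ are unique for every $k$. We call a set of test points *enclosing* if the interior of its convex hull contains a feasible point.

**Assumption 2.1** *The function $\phi$ is strongly convex with parameter $\alpha>0$. For each $i$, the number $1/\gamma_i$ is a Lipschitz constant of $\partial_i\phi$ along the $i$th axis. The initial test points are enclosing.*

Under this assumption, (2) has a unique solution $z^\star$.

**Observation 2.2** *Under assumption 2.1, the dual iterates are bounded, whatever axes are selected.*

*Proof.* Let $\hat z$ be feasible and interior to the hull of the initial points. By (4) and (5), each initial point satisfies $\bar u^T(z^j-\hat z)\le\bar u^T(z^j-\bar z)\le\phi(z^j)-\phi(z^\star)$. These inequalities bound $\bar u$. □

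Thus assumption 2.1 implies the assumptions of [4, section 2]. There it is shown (corollary 2.5, theorem 2.7 and the proof of corollary 2.8) that $\bar z^k\to z^\star$ whenever

$$\text{the selected axis satisfies } G_i^2\ge\|G\|^2/n \text{ in infinitely many iterations.}\tag{7}$$

For independent uniform draws, (7) holds almost surely.

### 2.2 A Stable Trap for the Cyclic Order

Let $n\ge6$. Call a permutation of the axes *admissible* if 3 precedes 6, both 4 and 5 lie between them, and neither 1 nor 2 lies between them. The identity is admissible. So are exactly 12 of the 720 relative orders of $1,\dots,6$, that is, $1/60$ of all permutations. An *admissible order* is any infinite concatenation of admissible permutations.

For $x\in\mathbb R^2$ and boxes $\mathcal X,\mathcal Z$, put

$$Tx=(x_1,-x_2,-x_1,x_2,-x_1,-x_2,0,\dots,0)^T,\qquad
\mathcal F=\{z\in\mathcal Z: z\le Tx\text{ for some }x\in\mathcal X\}.\tag{8}$$

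Let $x^\circ$ and $z^\circ=Tx^\circ$ be interior points of the respective boxes.

**Theorem 2.3** *Let $\phi$ be a sum of functions of the single coordinates, each of class $C^2$, strictly convex, bounded below, and growing superlinearly at $-\infty$. Put $g=\nabla\phi(z^\circ)$ and $H=\nabla^2\phi(z^\circ)$. Assume that $0<\gamma_iH_{ii}\le1$ for all $i$, that*

$$g_1<g_3,\quad g_4<g_6,\quad g_i<0\ \ (i\ge7),\quad c_1:=g_1-g_3-g_5>0,\quad c_2:=g_4-g_6-g_2>0,\tag{9}$$

*and that either (a) $g_3=g_6=0$, or (b) $g_3,g_6<0$.*

*Then there are enclosing initial test points from which every admissible order gives a regular run converging to the non-optimal point $z^\circ$.*

*In case (a), this persists under all sufficiently small perturbations of $T$, the step lengths, the initial test points, and $\phi$ (among convex functions, in the $C^2$ norm on a fixed ball). The limit depends continuously on these data. In case (b), the same holds for perturbations under which two specified pairs of initial points continue to differ only in coordinate 3 and only in coordinate 6, respectively.*

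The proof is in appendix A. The dual iterates alternate between neighbourhoods of two vectors. The first agrees with $g$ in coordinates $1,2,3$, and the second in coordinates $4,5,6$. Steps along axes 3 and 6 cause the jumps. Steps along the other axes correct the corresponding dual coordinates automatically, which is why no exact tuning is required.

### 2.3 A Trap for Every Prescribed Order

Let $n\ge4$, $B_1=\{1,2\}$ and $B_2=\{3,\dots,n\}$. Take independent normal variables $\eta_1,\dots,\eta_n$ of variance 1. Give $\eta_2,\eta_4,\dots,\eta_n$ mean zero, and choose the other two means so that

$$\mathrm P(\eta_1>\eta_2)=\tfrac14,\qquad\mathrm P\big(\eta_3>\max_{i\ge4}\eta_i\big)=\tfrac34.$$

Define the smooth convex function

$$\psi(z)=\sum_{b=1}^2\mathrm E\Big[\max_{i\in B_b}(\eta_i-z_i)-\max_{i\in B_b}\eta_i\Big].\tag{10}$$

**Theorem 2.4** *Fix a common step length $\gamma>0$. Let $\phi$ be a convex $C^2$ function with $\phi(0)=0$ that is sufficiently close to $\psi$ in the $C^2$ norm on a sufficiently large ball. Let $\mathcal Z$ be any box with the origin in its interior.*

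*Then there are a positive vector $a$ and an enclosing set of test points for $\mathcal F=\{z\in\mathcal Z:a^Tz\le0\}$ with the following property. For every sequence of axes $i_0,i_1,\dots$, one more initial test point can be added so that the run is regular and converges to the origin, which is not optimal.*

The proof is in appendix B. The ball and the required closeness depend only on $n$ and $\gamma$.

**Corollary 2.5** *For each $n\ge4$ there is a problem, with a family of initializations satisfying assumption 2.1, such that:*

- *from each initialization, almost every sequence of axes leads to $z^\star$;*
- *each sequence of axes leads to a non-optimal limit from some initialization, in a regular run.*

*Proof.* The number $-\partial_i\psi(z)$ is the probability that $\eta_i-z_i$ is maximal in its block. Conditioning on the other variables gives $0\le\partial_{ii}\psi\le(2\pi)^{-1/2}$. Apply theorem 2.4 to $\phi=\psi+\frac\rho2\|\cdot\|^2$, with $\gamma=1$ and small $\rho>0$. The first statement follows from (7). □

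In particular, no pseudorandom sequence with a fixed seed works for all initializations of this problem.

## 3 Realizing the Traps in Probability Maximization

As in [4], we take

$$\phi(z)=-\log F(z)+\tfrac\rho2\|z\|^2.\tag{11}$$

The theory in [4] uses $\rho>0$, and the experiments use $\rho=0$.

We recall a standard bound. If $\zeta$ has mean $m$ and covariance $C$, then $F(z)\exp\big(\frac12(z-m)^TC^{-1}(z-m)\big)$ is a Laplace transform of a positive measure, and hence logconvex. Therefore

$$\rho I\preceq\nabla^2\phi\preceq C^{-1}+\rho I.\tag{12}$$

### 3.1 The Cyclic Order

**Theorem 3.1** *Let $n\ge6$ and $\beta,\varepsilon\in(0,1)$. For suitable boxes, every sufficiently small $\rho>0$, and any step lengths $0<\gamma_i<1/(1+\rho)$, there is a nonempty open set of data (mean, covariance, matrix $T\in\mathbb R^{n\times2}$, initial test points) on which the following hold.*

1. *Every admissible order, including the cyclic one, gives a regular run whose limit $z^\circ$ is not optimal and satisfies $|F(z^\circ)-\beta|<\varepsilon$.*
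2. *Every optimal solution satisfies $F(z^\star)>1-\varepsilon$.*
3. *Assumption 2.1 holds, so independent uniform draws lead to $z^\star$ almost surely.*

*The step lengths may be slightly perturbed as well. For $\rho=0$, statements 1 and 2 hold on a nonempty set that is relatively open among the data in which two specified pairs of initial points differ only in coordinates 3 and 6, respectively.*

*Proof.* Start with $C=I$, the matrix (8), and $x^\circ=(-1,-1)$. Let $\Phi$ be the standard normal distribution function. The function $\Lambda=\Phi'/\Phi$ has negative derivative and maps $\mathbb R$ onto $(0,\infty)$. We have

$$g_i=-l_i+\rho z_i^\circ,\qquad l_i=\Lambda(z_i^\circ-m_i),$$

so the positive numbers $l_i$ can be prescribed by choosing the means. Fix $m_2=m_5$ by $\Phi(1-m_2)=\sqrt\beta$.

If $\rho>0$, put $l_i=\rho$ for $i\ne2,5$. Then $g_3=g_6=0$, $g_1=g_4=-2\rho$, and $g_i=-\rho$ for $i\ge7$. For small $\rho$, this gives (9) and case (a).

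If $\rho=0$, put $l_1=l_4=2\omega$, and $l_i=\omega$ for the other $i\ne2,5$. For small $\omega>0$, this gives (9) and case (b).

In both cases $0<\gamma_iH_{ii}<1$ by (12), so theorem 2.3 applies.

As $\rho$, respectively $\omega$, tends to zero, all means other than $m_2,m_5$ tend to $-\infty$. Hence $F(z^\circ)\to\beta$. Choose $t$ with $\Phi(t-m_2)^2>1-\varepsilon$, and let the boxes also contain $x=(-t,-t)$ and $Tx$ in their interiors. For small $\rho$, respectively $\omega$,

$$-\log F(z^\star)\le\phi(Tx)<-\log(1-\varepsilon).$$

These strict inequalities survive small perturbations. Statement 3 follows from (12). □

For $C=I$, the Lipschitz constant that [4, corollary 3.3] assigns to the level set $\{F\ge0.1\}$ is about $18.3$. For small $\rho$, theorem 3.1 therefore covers the resulting step length, and also twelve times that length. Twelve is the multiple used in the experiments of [4].

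### 3.2 Arbitrary Orders

**Theorem 3.2** *Let $n\ge4$ and $\rho\ge0$. There are a nondegenerate normal distribution, a single budget constraint $a^Tz\le0$ with $a>0$, and a step length $\gamma$, for which the conclusion of theorem 2.4 holds with the objective (11). Moreover, $1/\gamma$ is a Lipschitz constant for the axis-directional derivatives of $\phi$ on $\{F\ge0.1\}$, and the run stays in this level set.*

*Proof.* Let $\xi_1,\xi_2$ be standard normal variables, independent of each other and of $\eta$. Put $\zeta_i=\xi_b+\tau\eta_i$ for $i\in B_b$, where $\tau>0$. Then

$$F(\tau w)=\prod_{b=1}^2\mathrm E\,\Phi\Big(-\tau\max_{i\in B_b}(\eta_i-w_i)\Big).$$

Insert $\Phi(t)=\frac12+t/\sqrt{2\pi}+O(t^2)$. Derivatives in $w$ can be transferred to the density of $\eta$. Thus, with $\kappa=\sqrt{2/\pi}$,

$$\phi_\tau(w):=\frac{\phi(\tau w)-\phi(0)}{\kappa\tau}\longrightarrow\psi(w)\qquad(\tau\to0)$$

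in $C^2$ on every ball. Under $z=\tau w$, the scheme for $\phi$ with step length $\gamma=\tau/10$ becomes the scheme for $\phi_\tau$ with step length $\kappa/10$. So theorem 2.4 applies for small $\tau$. The points constructed in its proof lie in a fixed ball in the variable $w$, on which $F(\tau w)\to1/4$ uniformly.

Finally, $F$ is a Gaussian smoothing, at scale $\tau$, of a function that is $(2\pi)^{-1/2}$-Lipschitz in each coordinate. Hence $|\partial_iF|\le(2\pi)^{-1/2}$ and $|\partial_{ii}F|\le1/(\pi\tau)$. On the convex set $\{F\ge0.1\}$ we obtain, for small $\tau$,

$$0\le\partial_{ii}\phi\le\frac{10}{\pi\tau}+\frac{50}\pi+\rho\le\frac1\gamma.\qquad\square$$

Here the steps are longer than those obtained from the bound in [4, theorem 3.2], which would be of order $\tau^2$.

## 4 Selection Rules That Converge

The rule implemented in [4] is not affected by our examples.

**Observation 4.1** *Under assumption 2.1, let each epoch use an independent, uniformly drawn permutation. Then $\bar z^k\to z^\star$ almost surely.*

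*Proof.* Given the past, the first axis of an epoch is uniform. It satisfies the inequality in (7) with conditional probability at least $1/n$, so (7) holds almost surely. □

By contrast, drawing one permutation and reusing it fails with probability at least $1/60$ on the data of theorem 3.1.

Randomness can also be replaced by attention to the iterates. Let $\Delta_i^k$ be the distance from $(\bar z^k,\bar u^k)$ to the set of earlier such pairs at which axis $i$ was selected. The distance to the empty set is infinite. Computing $\Delta_i^k$ requires no evaluation of $\phi$ or of its derivatives.

**Theorem 4.2** *Under assumption 2.1, select in each iteration an axis maximizing $\Delta_i^k$. Then $\bar z^k\to z^\star$.*

*Proof.* The pairs lie in a compact set by observation 2.2. For fixed $i$ and $\varepsilon>0$, the pairs at which $i$ is selected with $\Delta_i^k\ge\varepsilon$ are $\varepsilon$-separated, so there are finitely many. Hence $\max_i\Delta_i^k\to0$.

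Fix $i$, and put $G^k=\nabla\phi(\bar z^k)-\bar u^k$ and $w^k=\bar z^k-\gamma_iG_i^ke_i$. The Lipschitz condition gives

$$R_{\bar u^k}(w^k)\le R_{\bar u^k}(\bar z^k)-\tfrac12\gamma_i(G_i^k)^2.$$

Since $\Delta_i^k\to0$, uniform continuity shows that $w^k$ is within $o(1)$ of an existing test point. By (5), $G_i^k\to0$. Strong convexity, optimality of $z^\star$, and (4) now yield

$$\alpha\|\bar z^k-z^\star\|^2\le\nabla\phi(\bar z^k)^T(\bar z^k-z^\star)\le(G^k)^T(\bar z^k-z^\star)\to0.\qquad\square$$

## 5 Conclusions

For $n\ge4$, the convergence theorem of [4] cannot be extended to any predetermined sequence of axes. For the cyclic order and $n\ge6$, it cannot be rescued by assuming generic data. Cuts whose information content tends to zero, the exception allowed in [4, theorem 2.7], do arise from ordinary coordinate steps.

Our initial test points are placed deliberately, and the open set of theorem 3.1 may be small. We make no claim about how often a particular initialization procedure meets it, and we do not claim stability in theorem 2.4. Whether some longer periodic order converges for almost all data remains open.

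## A The Stable Trap

We prove theorem 2.3. Translate so that $x^\circ=0$, $z^\circ=0$ and $\phi(0)=0$. Since $T^Tg=c=(c_1,c_2)^T\ne0$, the origin is not optimal.

There are two phases. The definitions for phase 2 arise from those for phase 1 by exchanging the axes $1\leftrightarrow4$, $2\leftrightarrow5$, $3\leftrightarrow6$ and the two components of $x$ and $c$.

**Constants and remote points.** Let

$$W_1=\{1,2,7,\dots,n\},\qquad W_2=\{4,5,7,\dots,n\}.$$

Put $f_i=-e_i$ for $i=2,5$, and $f_i=e_i$ otherwise. Define

$$v^1=g-(c_2+1)e_4+c_1e_5-e_6,\qquad v^2=g-(c_1+1)e_1+c_2e_2-e_3.$$

Then $T^Tv^\nu=0$, and $v^\nu$ agrees with $g$ on $W_\nu\cup\{3\nu\}$. By (9), all its components are negative, except that $v^\nu_{3\nu}=0$ in case (a).

Put

$$h_i=\gamma_iH_{ii},\quad\chi_1=c_1/h_3,\quad\chi_2=c_2/h_6,\quad k_0=\tfrac12\min_\nu\chi_\nu,\quad k_1=2\max_\nu\chi_\nu+1,\quad C_0=\max_i(3/h_i)^3.$$

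Choose $r,\sigma>0$ with

$$2rk_1\le k_0,\qquad4r^2C_0\le1,\qquad\sigma\le r^3/25,\qquad\sigma(2+c_1+c_2)<1.\tag{13}$$

Set $b^1=(r/h_3,-1/h_6)^T$ and

$$\hat p^1=Tb^1-e_6-\sigma\Big(e_3+\sum_{i\in W_1}f_i\Big).\tag{14}$$

Direct calculation gives

$$(v^1-g)^T\hat p^1=1+\chi_2-r\chi_1>0,\qquad(v^1-v^2)^T\hat p^1=1-\sigma(2+c_1+c_2)>0.$$

So $t\mapsto R_{v^1}(t\hat p^1)$ vanishes at zero and has negative derivative there. It tends to infinity because $\hat p^1$ has a negative component. Hence there is a point $p^1=t_1\hat p^1$, with $t_1>0$, such that

$$R_{v^1}(p^1)=0,\qquad R_{v^2}(p^1)>0.\tag{15}$$

Define $p^2$ symmetrically.

In case (b), we add a companion point $p^1+\kappa_1e_3$, with $\kappa_1>0$, such that the secant slope of $\phi$ between it and $p^1$ is $g_3$. It exists because $p^1_3=-t_1(r/h_3+\sigma)<0$, while the third summand of $R_g$ is strictly convex, minimal at zero, and unbounded on the right. This also shows $\kappa_1>t_1\sigma$. The companion satisfies (15) too. We give $p^2$ a companion in the same way.

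Finally, add the points $\pm Me_i$, with $M$ so large that both $R_{v^\nu}$ are positive at all of them. They make the set enclosing. All points introduced so far are called *remote*.

**Perturbed data.** The map $x\mapsto(\partial_3\phi(Tx),\partial_6\phi(Tx))$ has Jacobian $\operatorname{diag}(-H_{33},-H_{66})$ at zero. For slightly perturbed data, the implicit function theorem therefore gives a nearby $x^\circ$ at which these two derivatives are zero in case (a), and equal the two secant slopes in case (b).

Move the origin to this point and normalize $\phi(0)=0$ again. From now on $\phi$, $T$, $\gamma_i$ and the remote points are the perturbed ones, and $\tilde g=\nabla\phi(0)$. The symbols $g,H,h_i,v^\nu$ and the other constants keep their original values.

Assume that the translated data are within $\varepsilon$ of the original ones. All $O$ and $o$ estimates below refer to $\varepsilon\to0$. They are uniform over these data and over the configurations defined next.

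**Configurations.** A *side point* of axis $i\notin\{3,6\}$ and size $s>0$ is a point $q$ with

$$\|q-sf_i\|<\varepsilon s^2.$$

A *central point* of phase 1 and size $\delta>0$ is a point $y$ for which there is an $x$ with

$$\|y-Tx-\delta e_6\|<\varepsilon\delta,\qquad|h_3x_1|\le r\delta/2,\qquad|h_6x_2-\delta|\le r^2\delta/8.\tag{16}$$

A *configuration of phase $\nu$* consists of:

- the remote points;
- a nonempty list of central points of either phase, each size at most $2r$ times the preceding one, the last point $y$ having phase $\nu$ and size $\delta$;
- for each $i\notin\{3,6\}$, a nonempty list of side points of axis $i$, each size at most $2/3$ times the preceding one, the last point $q^i$ having size $s_i$.

All sizes are required to be at most $\varepsilon^2$.

**Lemma A.1** *Let $\varepsilon$ be sufficiently small. Consider a configuration of phase $\nu$ with $\delta\le C_0s_i^3$ for all $i\notin\{3,6\}$. Then the model problem has unique primal and dual solutions, and $\bar z=O(\delta)$. Moreover:*

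*(i) a step along $i\in W_\nu$ produces a side point of axis $i$ with size in $[h_is_i/3,\,2s_i/3]$;*

*(ii) a step along axis $3\nu$ produces a central point of the other phase with size in $[r\delta/3,\,2r\delta]$.*

*Proof.* Let $\nu=1$. We may ignore the boxes, since the solution found will be interior to them. The model constraints are then

$$\sum\lambda_jz^j+\text{slack}=Tx,\qquad\sum\lambda_j=1.$$

Dual feasibility of $(u,V)$ means $u\le0$, $T^Tu=0$ and $R_u(z^j)\ge V$ for all $j$.

Take as basic variables the two components of $x$, the weights of $y$, $p^1$ and $q^i$ $(i\in W_1)$, and one more. In case (a) it is the third slack, and in case (b) the weight of the companion of $p^1$.

*Primal feasibility.* Consider the system

$$y+\mu p^1+\sum_{i\in W_1}w_i\,q^i/s_i+\omega e_3=Tx'\tag{17}$$

in the $n$ unknowns $\mu,w_i,\omega,x'$. Its matrix is $N+o(1)$, where $N$ has the unperturbed columns $p^1$, $f_i$ $(i\in W_1)$, $e_3$ and those of $-T$.

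The matrix $N$ is nonsingular. Indeed, these $f_i$ and $e_3$ span all coordinates except $4,5,6$. In those three coordinates, the columns of $T$ and the vector $\hat p^1-Tb^1$ are $(0,-1,0)$, $(1,0,-1)$ and $(0,0,-1)$.

By (14) and (16),

$$\mu=\delta/t_1+o(\delta),\quad w_i=\sigma\delta+o(\delta),\quad\omega=\sigma\delta+o(\delta),\quad x'=x+\delta b^1+o(\delta).$$

In case (a), $\omega$ is the slack. In case (b), write $\mu p^1+\omega e_3$ as a combination of $p^1$ and its companion. The weights are $(1/t_1-\sigma/\kappa_1)\delta+o(\delta)$ and $\sigma\delta/\kappa_1+o(\delta)$, both positive.

Divide (17) by $1+\mu+\sum w_i/s_i=1+o(1)$. We obtain a feasible solution in which every sign-constrained basic variable is positive, and

$$\bar x=x+\delta b^1+o(\delta),\qquad\bar z=T\bar x-\bar\omega e_3,\qquad0\le\bar\omega\le\sigma\delta+o(\delta).\tag{18}$$

*Dual feasibility.* The dual equations of this basis are

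$$T^Tu=0,\qquad u_3=\tilde g_3,\qquad u^T(p^1-y)=\phi(p^1)-\phi(y),\qquad u^T\frac{q^i-y}{s_i}=\frac{\phi(q^i)-\phi(y)}{s_i}\quad(i\in W_1).$$

The second equation is exact in both cases, by the choice of the origin. Up to signs and the order of rows, the matrix is $N^T+o(1)$. So the basis is nonsingular and $u=v^1+o(1)$. In particular, $u_i<0$ for every nonbasic slack. Put $V=R_u(y)$.

Let $\hat y$ be a central point of size $\hat\delta$, with associated vector $\hat x$. Then

$$R_u(\hat y)=c^T\hat x+\iota\hat\delta+o(\hat\delta),\qquad\iota\in\{0,1\}.$$

By (16), $c^T\hat x/\hat\delta$ is within $r(\chi_1+\chi_2)\le k_0/2$ of $\chi_1$ or $\chi_2$. Hence $k_0\hat\delta<R_u(\hat y)<k_1\hat\delta$. In particular $0<V<k_1\delta$. Every earlier central point has $R_u>k_0\delta/(2r)>V$, by (13).

Put $\vartheta_i=(u-\tilde g)^Tf_i$. For a side point $q$ of axis $i$ and size $s$, Taylor's formula gives

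$$R_u(q)=-\vartheta_is+\tfrac12H_{ii}s^2+o(s^2).\tag{19}$$

If $i\in W_1$, then $R_u(q^i)=V=O(s_i^3)$, so

$$\vartheta_i=\tfrac12H_{ii}s_i+o(s_i).\tag{20}$$

An earlier side point of this axis has $s_i\le2s/3$. It therefore satisfies $R_u(q)\ge H_{ii}s^2/6+o(s^2)>V$.

For the two remaining axes, $\vartheta_4=-c_2-1+o(1)$ and $\vartheta_5=-c_1+o(1)$. So (19) exceeds $V$ for all their side points. At the nonbasic remote points, $R_u$ is bounded below by a positive constant, whereas $V=o(1)$.

The basis is thus optimal, and both primal and dual nondegenerate. This proves uniqueness, with $\bar u=u$. By (18), $\bar z=O(\delta)$.

*The new point.* For $i\in W_1$, (6) and (20) give $z'=\bar z+s'f_i$, where

$$s'=\gamma_i\vartheta_i+O(\delta)=\tfrac12h_is_i+o(s_i).$$

Also $\|\bar z\|=O(s'^3)<\varepsilon s'^2$, since $s'\le\varepsilon^2$. This proves (i).

For axis 3, use $\bar u_3=\tilde g_3$ and the fact that $H$ is diagonal. We get $z'=T\bar x+\delta'e_3$, where

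$$\delta'=h_3\bar x_1-(1-h_3)\bar\omega+o(\delta).$$

By (16) and (18), $h_3\bar x_1$ lies within $o(\delta)$ of $[r\delta/2,3r\delta/2]$. Since $\sigma\le r^3/25$, it follows that $r\delta/3\le\delta'\le2r\delta$. Furthermore,

$$|h_3\bar x_1-\delta'|\le\sigma\delta+o(\delta)\le r^2\delta'/8,\qquad|h_6\bar x_2|\le r^2\delta/8+o(\delta)\le r\delta'/2.$$

These are the conditions (16) for phase 2, which proves (ii). □

*Proof of theorem 2.3.* Fix $\varepsilon$ as in the lemma. For the original data, start with the remote points, the side points $\varepsilon^2f_i$ for $i\notin\{3,6\}$, and the central point $T(0,\delta/h_6)^T+\delta e_6$ with $\delta=\varepsilon^6$. The norm inequalities defining side and central points are strict. So all sufficiently close data also give, after translation, a configuration of phase 1 with the same sizes.

Suppose an epoch starts in phase 1 with $\delta\le s_i^3$ for all $i\notin\{3,6\}$. An admissible permutation selects axes of $W_1$, then 3, then axes of $W_2$, then 6, then axes of $W_1$. Each $s_i$ changes once, by a factor of at least $h_i/3$, and $\delta$ never increases. Thus $\delta\le C_0s_i^3$ throughout, and lemma A.1 applies at each step in turn.

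The epoch ends in phase 1, with $\delta$ multiplied by at most $4r^2\le1/C_0$. Hence $\delta\le s_i^3$ holds again. By induction the run is regular, and $\bar z^k=O(\delta)\to0$. The limit is not optimal because $T^T\tilde g=c+o(1)\ne0$. □

## B The Trap for an Arbitrary Sequence

We prove theorem 2.4 by running the scheme backwards. Put

$$I_1=\{1,3\},\qquad I_2=\{2,4,\dots,n\},\qquad(\mu_1,\mu_2)=(3,1),\qquad(\sigma_1,\sigma_2)=(1,-1).$$

Let $g=\nabla\phi(0)$ and $H=\nabla^2\phi(0)$, and define

$$a_i=-g_i/\mu_\nu\qquad(i\in I_\nu).\tag{21}$$

A superscript 0 marks the case $\phi=\psi$. We have

$$g^0=-\tfrac14\Big(1,3,3,\tfrac1{n-3},\dots,\tfrac1{n-3}\Big)^T.$$

For $\phi$ near $\psi$, the vector $a$ is positive and not parallel to $g$. So the origin is not optimal.

Let $d=(3,2,-3,-4,\dots,-4)^T$. Then $(g^0)^Td=1$ and $(a^0)^Td=0$. The matrix $H^0$ is block diagonal. Its row sums are zero, and its off-diagonal entries within each block are negative. Hence $(H^0d)_i=\sum_j|H^0_{ij}|(d_i-d_j)$, which gives

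$$\sigma_\nu(H^0d)_i>0\qquad(i\in I_\nu).\tag{22}$$

While the box is inactive, dual vectors have the form $-\mu a$ with $\mu\ge0$. We write $R^\mu(z)=\phi(z)+\mu a^Tz$.

**Remote points.** Given $\theta>0$, we seek points $p^1,p^2$ with

$$a^Tp^\nu=-\sigma_\nu\theta,\qquad\phi(p^\nu)=\sigma_\nu\mu_\nu\theta.\tag{23}$$

Try $p^\nu=-Md+b_1\mathbf 1_{B_1}+b_2\mathbf 1_{B_2}$. For $\phi=\psi$, (23) is the nonsingular linear system

$$\tfrac56b_1+\tfrac12b_2=-\sigma_\nu\theta,\qquad b_1+b_2=\psi(-Md)-\sigma_\nu\mu_\nu\theta.$$

The largest entries of $d$ in the two blocks are $3$ and $-3$, so $\psi(-Md)$ stays bounded as $M\to\infty$. Thus $b_1,b_2$ stay bounded too, and

$$D_\nu:=\phi(p^\nu)-g^Tp^\nu=M+O(1),\qquad d^\nu:=-p^\nu/D_\nu\to d.\tag{24}$$

For fixed $M$, the implicit function theorem gives nearby solutions of (23) for all $\phi$ near $\psi$. By (23), $R^{\mu_\nu}$ equals zero at $p^\nu$ and $2\theta$ at the other point.

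Add the points $M'e_1,\dots,M'e_n$ and $-M'e_1-\mathbf 1$. Their hull contains the origin in its interior. For large $M'$ and $\phi$ near $\psi$, both $R^{\mu_\nu}$ are positive at these points. This is because $\psi(M'e_i)=O(1)$, $\psi(-M'e_1-\mathbf 1)=M'+O(1)$ and $a_1^0=1/12$.

**One iteration as a map.** Let $i\in I_\nu$. For $y$ near zero, put

$$\lambda=\frac{a^Ty}{a^T(y-p^\nu)},\qquad\bar z=y+\lambda(p^\nu-y),\qquad\mu=\frac{\phi(p^\nu)-\phi(y)}{a^T(y-p^\nu)},\tag{25}$$

$$\Gamma_i(y)=\bar z-\gamma\big(\partial_i\phi(\bar z)+\mu a_i\big)e_i.$$

This is the new test point if $y$ and $p^\nu$ form the optimal basis and axis $i$ is selected. The map $\Gamma_i$ is $C^1$, and $\Gamma_i(0)=0$ by (21) and (23).

Write $V=(g+\mu_\nu a)^Ty$. The linearization of $y'=\Gamma_i(y)$ at zero is given by

$$\lambda=\sigma_\nu a^Ty/\theta,\qquad\bar z=y+\lambda p^\nu,\qquad y'=\bar z+\gamma\big(\sigma_\nu a_iV/\theta-(H\bar z)_i\big)e_i.$$

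These equations imply $a^T\bar z=0$ and $V-g^T\bar z=\lambda D_\nu$. From $y'$ we can therefore recover $\bar z$, then $V$, then $\lambda$, and finally $y$. So the derivative is invertible, with inverse

$$J_iy'=P_iy'+\ell_i(y')\,d^\nu,\tag{26}$$

where

$$P_iy'=y'-\frac{a^Ty'}{a_i}e_i,\qquad\ell_i(y')=\frac{\sigma_\nu\theta}{a_i}\Big((HP_iy')_i+\frac{a^Ty'}{\gamma a_i}\Big)-g^TP_iy'.$$

Thus $\Gamma_i$ has a local $C^1$ inverse fixing zero.

Call $t(y)=(g^0)^Ty$ the *height* of $y$, and put $Qy=y-t(y)d$. Define the cone

$$K=\{y:\ t(y)>0,\ \|Qy\|\le\varepsilon\,t(y)\}.$$

**Lemma B.1** *The numbers $\theta,\varepsilon,M$ can be chosen so that the following holds for every $\phi$ sufficiently near $\psi$ and every sufficiently small $t_0>0$. If $y'\in K$, $t(y')\le t_0$ and $i\in I_\nu$, then $y=\Gamma_i^{-1}(y')$ satisfies*

$$y\in K,\qquad t(y)\ge4t(y'),\qquad\sigma_\nu a^Ty>0.\tag{27}$$

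*In addition, for $\nu=1,2$,*

$$|(g+\mu_\nu a)^Ty-t(y)|\le t(y)/3\qquad(y\in K).\tag{28}$$

*Proof.* Let $J_i^0$ be the map (26) formed from the data of $\psi$, with $d$ in place of $d^\nu$. By (22),

$$J_i^0d=\kappa_id,\qquad\kappa_i=\theta|(H^0d)_i|/a_i^0>0,\qquad\ell_i^0(d)=\kappa_i-1.$$

Moreover $QJ_i^0=QP_i^0Q$. The number $C=\max_i\|QP_i^0\|$ does not depend on $\theta$. Choose $\theta$ so that $\kappa_i\ge2C+6$ for all $i$.

Let $S$ be the compact slice of $K$ at height 1. It shrinks to $d$ as $\varepsilon\to0$. Choose $\varepsilon$ so that, for all $y'\in S$ and all $i$,

$$t(J_i^0y')\ge2C+5,\qquad\ell_i^0(y')\ge1,\qquad3|(a^0)^Ty'|\le\tfrac14.$$

We also have $\|QJ_i^0y'\|\le C\varepsilon$ on $S$.

Next take $M$ large, using (24), and then take $\phi$ close to $\psi$. Then (28) holds, and on $S$ we have

$$t(J_iy')>2C+4,\qquad\|QJ_iy'\|<(C+1)\varepsilon,\qquad\sigma_\nu a^TJ_iy'=\ell_i(y')\,\theta/D_\nu>0.$$

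As $t\downarrow0$, the vectors $\Gamma_i^{-1}(ty')/t$ converge to $J_iy'$ uniformly on $S$. By compactness, the three strict inequalities hold for these vectors when $t$ is small. This gives (27). □

*Proof of theorem 2.4.* Fix a sequence $i_0,i_1,\dots$ and a small $t_0$.

For a horizon $N$, put $y^N=td$ and $y^k=\Gamma_{i_k}^{-1}(y^{k+1})$ for $k<N$. For small $t>0$, all these points lie in $K$ and have height below $t_0$. Increase $t$ until $t(y^0)$ first equals $t_0$. This is possible by continuity: as long as $t(y^0)\le t_0$, the other heights are at most $t_0/4$, so all inverses remain defined, and $t(y^0)\ge4^Nt$.

Let $N\to\infty$ and pass to a diagonal subsequence. We obtain points $y^k\in K\cup\{0\}$ with

$$y^k=\Gamma_{i_k}^{-1}(y^{k+1}),\qquad t(y^0)=t_0,\qquad t(y^k)\le4^{-k}t_0.$$

None of them is zero, because each inverse fixes zero and $y^0\ne0$. Hence (27) applies to every consecutive pair.

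Start the scheme from the remote points and $y^0$. Suppose that it has generated $y^1,\dots,y^k$, and let $i_k\in I_\nu$. Consider (25) with $y=y^k$. The sign condition in (27) gives $0<\lambda<1$. Also $\mu=\mu_\nu+O(t_0)>0$, and $\bar z$ is interior to the box.

For small $t_0$, (28) implies

$$\tfrac12t(y^j)<R^\mu(y^j)<\tfrac32t(y^j)\qquad(j\le k).$$

Earlier points have at least four times the height of $y^k$, so their values of $R^\mu$ are strictly larger. At the remote points other than $p^\nu$, the value of $R^\mu$ is bounded below by a positive constant independent of $t_0$.

Thus $y^k$ and $p^\nu$ form an optimal basis that is primal and dual nondegenerate. The solutions are unique, and the next test point is $\Gamma_{i_k}(y^k)=y^{k+1}$. By induction the run is regular, and $\bar z^k=O(t(y^k))\to0$. □

## References

1. R. Baucke, A. Downward, and G. Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. Optimization Online, 2017.
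2. A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23:2037–2060, 2013.
3. C. Chen, B. He, Y. Ye, and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Mathematical Programming*, 155:57–79, 2016.
4. E. Csizmás, R. Drenyovszki, T. Szántai, and C.I. Fábián. Applying random coordinate descent in a probability maximization scheme. Optimization Online, 2024.
5. C.I. Fábián. Gaining traction: on the convergence of an inner approximation scheme for probability maximization. *Central European Journal of Operations Research*, 29:491–519, 2021.
6. C.I. Fábián, E. Csizmás, R. Drenyovszki, W. van Ackooij, T. Vajnai, L. Kovács, and T. Szántai. Probability maximization by inner approximation. *Acta Polytechnica Hungarica*, 15:105–125, 2018.
7. C.-P. Lee and S.J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA Journal of Numerical Analysis*, 39:1246–1275, 2019.
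8. K. Linowsky and A.B. Philpott. On the convergence of sampling-based decomposition algorithms for multistage stochastic programs. *Journal of Optimization Theory and Applications*, 125:349–366, 2005.
9. K.I.M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM Journal on Optimization*, 9:148–158, 1998.
10. J. Moser. *Stable and Random Motions in Dynamical Systems*. Princeton University Press, 1973.
11. Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22:341–362, 2012.
12. A.B. Philpott and Z. Guan. On the convergence of stochastic dual dynamic programming and related methods. *Operations Research Letters*, 36:450–455, 2008.
13. M.J.D. Powell. On search directions for minimization algorithms. *Mathematical Programming*, 4:193–201, 1973.
14. A. Prékopa. Dual method for a one-stage stochastic programming problem with random RHS obeying a discrete probability distribution. *ZOR – Methods and Models of Operations Research*, 34:441–461, 1990.
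15. R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.
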